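# Population Recovery from Unknown Noise in Polynomial Time, on All but a Few Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In noisy population recovery, one samples from an unknown distribution on $k$ strings of length $n$, and sees each sample only after its bits are flipped at random. When the flip probabilities are known, the distribution can be recovered in polynomial time. When every coordinate has its own unknown flip probability, the parameters are not identifiable, and Lovett and Zhang gave a quasi-polynomial time algorithm that fits some model to the samples. We show that both difficulties are confined to a few coordinates. For every fixed $\gamma>0$, we give a $\mathrm{poly}(n,k,1/\varepsilon)$ time algorithm that recovers the true noise parameters and the true distribution, within error $\varepsilon$, outside a single set of $O((k/\varepsilon)^\gamma)$ coordinates. We assume nothing about the strings or their weights. Polynomial time statistical query algorithms cannot reduce the exceptional set to size $k^{o(1)}$.

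## 1 Introduction

An agency holds a table of $k$ records, each with $n$ binary attributes. It lets analysts draw random records, but flips each bit at random before showing it. If the flip probabilities are public, then the table can be reconstructed in polynomial time. So the agency chooses a separate probability for each attribute, and keeps these secret. How much of the table does this secrecy protect?

The reconstruction task is the population recovery problem of Dvir et al. [DRWY12]. For known noise, Wigderson and Yehudayoff [WY16] solved it in time $\mathrm{poly}(n,1/\varepsilon,k^{\log k})$. Lovett and Zhang [LZ15] improved the last term to $k^{\log\log k}$, and De, Saks and Tang [DST16] obtained polynomial time.

Formally, let $\pi$ be an unknown distribution on $\{0,1\}^n$ of support size at most $k$, and let $\vec\mu\in[\mu,1]^n$ be unknown noise parameters. Here $0<\mu<1$ is a known constant. A sample is generated as follows:

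- Draw $V\sim\pi$.
- Output $X=V\oplus e$, where the bits $e_i$ are independent and $\Pr[e_i=0]=(1+\mu_i)/2$.

We write $\sigma(\pi,\vec\mu)$ for the distribution of $X$.

Much less is known when $\vec\mu$ is not given. Batman et al. [BIMP13] find a superset of the heavy strings in quasi-polynomial time. Lovett and Zhang [LZ16] observed that different parameters can give the same noisy distribution. They therefore asked only for some model whose noisy distribution is close to the observed one, and found one in time $\mathrm{poly}(n^{\log k},(1/\varepsilon)^{\log^2k},k^{\log^3k})$. That model need not have the true parameters.

In polynomial time, the sum-of-squares method [HL18, KSS18] locates each heavy string up to Hamming distance $k^\gamma$. However, the errors fall in different coordinates for different strings, and strings that are close together are not resolved. For example, if $\pi$ is uniform on $k$ unit vectors, then the all-zero string is a valid answer.

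### 1.1 Our results

We recover the true parameters in polynomial time, outside one small set of coordinates that is common to all the strings. For $U\subseteq[n]$, let $\pi_U$ denote the marginal of $\pi$ on $U$.

**Theorem 1.1 (Main theorem).** *Fix $\mu,\gamma\in(0,1)$. There is an algorithm which, given $k,\varepsilon$ and samples from $\sigma(\pi,\vec\mu)$, runs in time $\mathrm{poly}(n,k,1/\varepsilon)$ and returns a distribution $\hat\pi$ of support size at most $k$ and a vector $\hat\mu\in[\mu,1]^n$. With probability at least $0.9$, there is a set $J\subseteq[n]$ of size $O((k/\varepsilon)^\gamma)$ such that*

- *$|\hat\mu_i-\mu_i|\le\varepsilon$ for all $i\notin J$.*
- *$\|\hat\pi_{[n]\setminus J}-\pi_{[n]\setminus J}\|_1\le\varepsilon$.*

The size of $J$ does not depend on $n$. There is no separation assumption, and no lower bound on the weights. To our knowledge, this is the first polynomial time recovery guarantee for the weights and noise parameters of an arbitrary population.

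For the table above, take $\varepsilon=1/(3k)$ and round. Every counting query that avoids $J$ is then answered exactly. As $\gamma$ is arbitrary, *secret noise protects at most $O(k^\gamma)$ attributes from a polynomial time attacker, for every $\gamma>0$*. Also, running the algorithm with accuracy $\varepsilon/n$ gives the statistical distance guarantee of [LZ16] on all but $O((nk/\varepsilon)^\gamma)$ coordinates.

An exceptional set is unavoidable, and the algorithm cannot name it. Indeed, the noise on any $\lfloor\log k\rfloor$ coordinates of a single string can be absorbed into the population without changing the samples. For efficient algorithms the set must be much larger. We show in Theorem 5.1 that statistical query algorithms need $n^{\Omega(1/\gamma)}$ resources to achieve $|J|=O(k^\gamma)$, even for constant $\varepsilon$. Thus, in that model, the bound in Theorem 1.1 cannot be replaced by $k^{o(1)}$.

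### 1.2 Proof overview

The proof has two steps. The first recovers most of the noise parameters. Its dependence on $n$ matches the lower bound, up to an absolute constant in the exponent.

**Theorem 1.2 (Recovering the noise parameters).** *Fix $\mu,\gamma\in(0,1)$. In time $n^{O(1/\gamma)}\cdot\mathrm{poly}(k/\varepsilon)$ one can find $\hat\mu\in[\mu,1]^n$ such that, with probability at least $0.95$, we have $|\hat\mu_i-\mu_i|\le\varepsilon$ for all but $O((k/\varepsilon)^\gamma)$ coordinates.*

The algorithm of [LZ16] isolates one string by a partial ID of size $\log k$, and reads the noise off that string. We use IDs of constant size $t$, after a coarse clustering. These isolate a string on all but $k^{O(1/t)}$ coordinates. To recognize a successful choice, we test whether the reweighted samples are $2t$-wise independent. A rank argument shows that any choice which passes gives the right noise on all but a few coordinates.

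The second step must use these estimates without knowing which of them are wrong. A known-noise algorithm does not suffice, since undoing the wrong noise on $j$ coordinates can turn one string into $2^j$ signed terms.

**Theorem 1.3 (Recovering the population from mostly correct noise parameters).** *Fix $\mu,\gamma\in(0,1)$. There are constants $C\ge1$ and $\gamma'>0$ such that the following holds when $k/\varepsilon$ is large enough. Suppose we are given $\hat\mu\in[\mu,1]^n$ with $|\hat\mu_i-\mu_i|\le(\varepsilon/k)^C$ outside an unknown set $J_1$ of size at most $(k/\varepsilon)^{\gamma'}$. Then in time $\mathrm{poly}(n,k,1/\varepsilon)$ one can find a distribution $\hat\pi$ of support size at most $k$ such that, with probability at least $0.95$,*
$$\|\hat\pi_{[n]\setminus J}-\pi_{[n]\setminus J}\|_1\le\varepsilon$$
*for some $J\supseteq J_1$ of size at most $(k/\varepsilon)^\gamma$.*

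We expand $\pi$ along trees of constant depth, so that each term involves only a small explicit set of coordinates. For each term, we either certify an estimate on its coordinates outside $J_1$, or learn that its set meets $J_1$. In the latter case we delete the set. The resulting signed measure is correct outside $J_1$, and a few more deletions turn it into a distribution on $k$ strings.

### 1.3 Open problems

Can the size of $J$ be made $O(k^\gamma)$ for all $\varepsilon$? Our bound has this form only when $\varepsilon\ge1/\mathrm{poly}(k)$. Also, the exponent of the running time in Theorem 1.1 is a large function of $\mu$ and $\gamma$, and we have not tried to optimize it. Finally, it would be interesting to base the lower bound on a standard hardness assumption.

## 2 Preliminaries

### 2.1 Noisy distributions

We identify strings with sets, and write $S+i$ for $S\cup\{i\}$. Logarithms are in base two. A *measure* is a real function on strings, and its *atoms* are the strings where it is nonzero. For a measure $f$, we write $f_U$ for its marginal on $U$, and
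$$f[S]=\sum_{y\supseteq S}f(y).$$
Taking marginals does not increase the $\ell_1$ norm.

Hidden constants may depend on $\mu,\gamma$ and on constants chosen in terms of them. The exception is an exponent of $n$ written as $O(t)$ or $O(1/\gamma)$, where the constant is absolute. By decreasing $\varepsilon$, we may assume that $k/\varepsilon$ exceeds any given constant.

Every empirical average below uses fresh samples. We take enough of them that, with probability $0.999$, all averages have their stated accuracy, and we assume that this event holds.

### 2.2 Previous work: known noise and list decoding

We use two results as black boxes.

**Theorem 2.1 ([DST16]).** *Fix $\mu>0$, and suppose that $\mu_i=\mu$ for all $i$. In time $\mathrm{poly}(n,k,1/\eta)$ one can list the atoms and values of a measure $\tilde\pi$ such that $\|\tilde\pi-\pi\|_\infty\le\eta$ with probability at least $0.9$.*

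**Theorem 2.2 ([KSS18]; see [DHPT25, Theorem 5.3]).** *Fix $\beta>0$. Let $P$ be a product distribution on $\{-1,1\}^n$. Given $\alpha$ and samples from $\alpha P+(1-\alpha)P'$, where $P'$ is arbitrary, one can find $O(1/\alpha)$ vectors in time $(n/\alpha)^{O_\beta(1)}$. With probability at least $0.9$, one of them is within Euclidean distance $O_\beta(\alpha^{-\beta})$ of the mean of $P$.*

### 2.3 Coarse clustering

Given a list $L$ of strings and $W\subseteq[n]$, let $\mathrm{Dec}_W(x)$ be the element of $L$ nearest to $x$ on the coordinates in $W$. Ties are broken in a fixed order. We derive the next lemma from Theorem 2.2 in the appendix.

**Lemma 2.3.** *Fix an integer $a\ge1$. Let $K$ be large enough, with $k\le K^a$. In time $(nK)^{O_a(1)}$, with exponent depending only on $a$, one can find a list $L$ of at most $k$ strings and a partition $[n]=A\cup B$ such that the following holds with probability at least $0.99$. For each $W\in\{A,B,[n]\}$,*
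$$\Pr\big[\,|V\oplus\mathrm{Dec}_W(X)|>K\,\big]\le K^{-a}.$$

## 3 Recovering the noise parameters

In this section we prove Theorem 1.2. Set
$$t=\lceil2/\gamma\rceil,\quad K=(k/\varepsilon)^{1/t},\quad \delta=K^{-t},\quad \zeta=K^{-t(t+2)},\quad \eta=\zeta/K,\quad\theta=\eta^t/(2k).$$
Then $K$ is large, $k\le K^t$ and $\delta\le\varepsilon$. We will estimate all but $O(K^2)$ of the parameters within $\delta$.

### 3.1 A test for reweightings

Let $\chi_U(x)=\prod_{i\in U}(-1)^{x_i}$. The test takes a set $B$, a number $h$, and an efficiently computable function $g$ of the coordinates outside $B$, with $|g|\le\mu^{-t}$.

**Algorithm: Test$(g,B,h)$**

1. For each $U\subseteq B$ with $|U|\le2t$, compute an estimate $M_U$ of $\mathbb E[g(X)\chi_U(X)]$ within $\eta\theta$. Reject if $M_\emptyset<\theta/2$.
2. Let $m_U=M_U/M_\emptyset$, and let $b_i$ be the point of $[-1,1]$ nearest to $m_{\{i\}}$. Call $U$ *dependent* if $|m_U-\prod_{i\in U}b_i|>\zeta$.
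3. Greedily find a maximal family of disjoint dependent sets. Reject if it has more than $h$ members.
4. Accept. Output the union $E$ of the family, and $\hat\mu_i=\max(|b_i|,\mu)$ for $i\in B$.

Note that $|E|\le2th$. Define
$$w(v)=\pi(v)\,\mathbb E[g(X)\mid V=v],\qquad y_i(v)=\mu_i(-1)^{v_i},\qquad y_U=\prod_{i\in U}y_i.$$
Since $g$ does not read $B$, for every $U\subseteq B$ we have
$$\mathbb E[g(X)\chi_U(X)]=\sum_vw(v)y_U(v).\tag{1}$$

The measure $w$ may have negative values, but it has at most $k$ atoms. The next claim is a robust, signed version of Rao's bound for orthogonal arrays [Rao47].

**Claim 3.1 (Soundness).** *If the test accepts, then $|\hat\mu_i-\mu_i|\le\delta$ for all but at most $tK$ coordinates of $B\setminus E$.*

*Proof.* Let $I$ be the set of $i\in B\setminus E$ with $\big||b_i|-\mu_i\big|>\delta$, and suppose that $|I|>tK$. Then $\binom{|I|}{t}>K^t\ge k$, so we can choose $k+1$ distinct subsets of $I$ of size $t$. Put $\bar w=w/M_\emptyset$, and define a matrix indexed by these subsets:
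$$\Gamma(P,P')=\sum_v\bar w(v)\prod_{i\in P}(y_i(v)-b_i)\prod_{i\in P'}(y_i(v)-b_i).$$
It has rank at most $k$.

No subset of $I$ is dependent, by the maximality of the family. So (1) gives, for $U\subseteq I$ with $|U|\le2t$,
$$\Big|\sum_v\bar w(v)y_U(v)-\prod_{i\in U}b_i\Big|\le\zeta+2\eta\le2\zeta.$$
In the definition of $\Gamma(P,P')$, replace each factor $(y_i-b_i)^2$ by the equal quantity $\mu_i^2+b_i^2-2b_iy_i$. This gives a multilinear polynomial in $y$ of degree at most $2t$, whose coefficients have absolute sum at most $4^t$. Hence $\Gamma(P,P')$ is within $2\cdot4^t\zeta$ of the value of this polynomial at $y=b$.

That value is zero if $P\ne P'$. If $P=P'$, it is $\prod_{i\in P}(\mu_i^2-b_i^2)$, which has absolute value at least $(\mu\delta)^t$. For large $K$,
$$(k+1)\cdot2\cdot4^t\zeta\le4^{t+1}K^{-t^2-t}<(\mu\delta)^t.$$
Thus $\Gamma$ is strictly diagonally dominant and has rank $k+1$, a contradiction. □

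**Claim 3.2 (Completeness).** *Let $w^*\ge0$ have total mass $M^*\ge\theta$, with $\|w-w^*\|_1\le\eta\theta$. Suppose there are a string $c$ and a set $H$ of size at most $h$ such that $w^*(\{v:v_i\ne c_i\})\le\eta M^*$ for all $i\in B\setminus H$. Then the test accepts.*

*Proof.* For $U\subseteq B\setminus H$ with $|U|\le2t$, equation (1) gives
$$|M_U-M^*y_U(c)|\le(4t+2)\eta M^*.$$
Hence $M_\emptyset\ge\theta/2$, and both $m_U$ and $\prod_{i\in U}b_i$ are within $O(\eta)$ of $y_U(c)$. As $\zeta=K\eta$, the set $U$ is not dependent. So every dependent set meets $H$, and at most $h$ of them can be disjoint. □

### 3.2 Finding a reweighting that passes

The following claim replaces the partial IDs of [WY16] and the dominant elements of [LZ16].

**Claim 3.3.** *Let $\nu\ge0$ be a nonzero measure with at most $K^t$ atoms, each a set of size at most $K$. There is a set $S$ with $|S|<t$ and $\nu[S]\ge\eta^t\nu[\emptyset]$, such that at most $K^2$ coordinates $i\notin S$ satisfy $\nu[S+i]>\eta\,\nu[S]$.*

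*Proof.* Let $k_S$ be the number of atoms containing $S$, so that $\sum_{i\notin S}k_{S+i}\le Kk_S$. Start with $S=\emptyset$. If more than $K^2$ coordinates $i\notin S$ satisfy $\nu[S+i]>\eta\,\nu[S]$, then one of them has $1\le k_{S+i}<k_S/K$. Add it to $S$ and repeat. Since $k_\emptyset\le K^t$, this stops after fewer than $t$ steps. □

**Algorithm: Recover-Noise**

1. Apply Lemma 2.3, with a constant $a$ such that $K^{-a}\le\eta\theta/2$.
2. Enumerate $c\in L$, sets $S\subseteq B$ with $|S|<t$, and $\mu'\in[\mu,1]^S$ in a grid of step $\eta\theta/K$. For each choice, run Test$(g,B\setminus S,K^2)$ with
$$g(x)=\mathbf 1[\mathrm{Dec}_A(x)=c]\prod_{i\in S}\frac{1-(-1)^{x_i+c_i}/\mu'_i}{2}.$$
3. Keep the estimates from any accepting run, and set $\hat\mu_i=\mu$ for $i\in S$.
4. Repeat steps 2 and 3 with $A$ and $B$ exchanged.

**Claim 3.4.** *If Lemma 2.3 succeeds, then Recover-Noise estimates all but $8tK^2$ parameters within $\delta$. It runs in time $\mathrm{poly}(n,K)$.*

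*Proof.* By Claim 3.1, any accepting run errs on at most $t+2tK^2+tK\le4tK^2$ coordinates of $B$. It remains to show that some run accepts.

Since $|L|\le k$, there is $c\in L$ for which the event
$$\mathcal E_c=\{\mathrm{Dec}_A(X)=c,\ |V\oplus c|\le K\}$$
has probability at least $1/(2k)$. Apply Claim 3.3 to $\nu(y)=\Pr[\mathcal E_c,\ (V\oplus c)\cap B=y]$, and obtain $S$. Define
$$w^*(v)=\Pr[\mathcal E_c,\ V=v,\ S\subseteq V\oplus c].$$
Its total mass is at least $\theta$.

Take the grid point $\mu'$ nearest to $(\mu_i)_{i\in S}$. Given $V=v$, the factors of $g$ are independent, and the factor of $i\in S$ has expectation $\mathbf 1[v_i\ne c_i]\pm O(\eta\theta/K)$. Therefore
$$\|w-w^*\|_1\le K^{-a}+O(\eta\theta/K)\le\eta\theta.$$
Claim 3.2 applies, with $H$ the set of at most $K^2$ coordinates in Claim 3.3. □

*Proof of Theorem 1.2.* To obtain the stated exponent of $n$, we first reduce the number of coordinates. Apply Lemma 2.3 with $a=1$ and with $K'=1/(\eta\theta)$ in place of $K$. For each $c\in L$, run Test$(\mathbf 1[\mathrm{Dec}_A=c],B,kK')$.

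Some run accepts. To see this, choose $c$ as in the last proof, with $K'$ in place of $K$, and let $w^*(v)=\Pr[\mathcal E_c,\ V=v]$. Then $\|w-w^*\|_1\le1/K'=\eta\theta$. All atoms of $w^*$ agree with $c$ outside a set of at most $kK'$ coordinates, so Claim 3.2 applies.

Do the same with $A$ and $B$ exchanged. This takes time $n^{O(t)}\mathrm{poly}(K)$. It yields an explicit set $E$ of at most $4tkK'=\mathrm{poly}(K)$ coordinates, and estimates outside $E$ of which at most $2tK$ are wrong.

Now run Recover-Noise on the marginal on $E$, in time $\mathrm{poly}(K)$. In total, at most $10tK^2=O((k/\varepsilon)^\gamma)$ estimates are wrong. □

## 4 Recovering the population

In this section we prove Theorem 1.3. We reset the parameters to
$$Q=k/\varepsilon,\quad t=\lceil5/\gamma\rceil,\quad K=Q^{1/t},\quad\ell=9t,\quad\delta=Q^{-C},\quad j=Q^{\gamma'}.$$
We will choose $C$ large and $\gamma'\le1/t$ small, depending only on $t$ and $\mu$. In particular, $j\le K$.

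The coordinates in $J_1$ are *bad*, and all others are *good*. A set is good if all its coordinates are good. The algorithm does not know which coordinates are good.

### 4.1 Recovering a small marginal, or raising an alarm

We first recall an estimator from [LZ15, DST16], allowing for inexact noise parameters.

**Claim 4.1.** *Let $F$ be an efficiently computable Boolean function, $S$ a good set, and $z\in\{0,1\}^S$. If $0<\lambda\le1$ and $|S|\delta\le\mu\lambda/4$, then $\Pr[F(X)=1,\ V_S=z]$ can be estimated within $\lambda$ in time $\mathrm{poly}(n,Q,\mu^{-|S|},1/\lambda)$.*

*Proof.* Obtain $X'$ from $X$ by replacing the bits in $S$ with a fresh noisy copy of $z$, using the parameters $\hat\mu$. Average the quantity
$$F(X')\prod_{i\in S}\frac{1+(-1)^{X_i+z_i}/\hat\mu_i}{2},$$
which is bounded in absolute value by $\mu^{-|S|}$.

Given $V=v$, its factors are independent. The product over $S$ has expectation within $|S|\delta/\mu$ of $\mathbf 1[v_S=z]$. If $v_S=z$, then $X'$ and $X$ are within statistical distance $|S|\delta/2$. So the bias is at most $\lambda/2$. □

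We also run this estimator on sets that are not good, and then assume nothing about its output. All our uses have $|S|=O(\log Q)$ and $\lambda=Q^{-O(1)}$, so the hypothesis on $\delta$ holds when $C$ is large.

Next, we need that low order moments determine a sparse measure that lies in a small ball. The proof is in the appendix.

**Claim 4.2.** *There are integers $\Lambda\ge\Lambda'\ge1$, depending only on $\mu$, with the following property. Let $q\ge\max(1,\log k)$ be an integer, and put*
$$R=\Lambda q,\qquad s=\Lambda'q,\qquad\lambda=e^{-\mu^2R/2}.$$
*Let $\omega,\hat\omega\ge0$ each have at most $k$ atoms and total mass at most $1$, and let the atoms of $\hat\omega$ have size at most $R$. If $|\omega[T]-\hat\omega[T]|\le4\lambda$ for all $|T|\le s$, then $\|\omega-\hat\omega\|_1\le24k^3\,2^{-q}$.*

**Lemma 4.3 (Local recovery).** *Let $F,S,z$ be as in Claim 4.1, except that $S$ need not be good, with $|S|\le\ell$. Let $H$ be disjoint from $S$, with $|H|\le5K^3$, and define*
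$$\omega(x)=\Pr[F(X)=1,\ V_S=z,\ V_H=x].$$
*There is a polynomial time procedure that either raises an alarm, or returns a measure $\hat\omega\ge0$ with at most $k^2$ atoms and total mass at most $k$. It has the following properties.*

- *(i) If $S\cup H$ is good, then there is no alarm.*
- *(ii) If $S$ is good and there is no alarm, then $\|\hat\omega_G-\omega_G\|_1\le Q^{-18}$, where $G=H\setminus J_1$.*

*The failure probability can be made $Q^{-b}$ for any constant $b$.*

*Proof.* Let $q=\lceil\log(24k^4Q^{18})\rceil$, and take $R,s,\lambda$ from Claim 4.2.

*Proposing a list.* Add further noise with parameter $\mu/\hat\mu_i$ to each coordinate $i\in H$. Apply Theorem 2.1 to the resulting samples on $H$, with $\eta=\lambda/(2k)$, cutting off the run at its time bound. Repeat $O(\log Q)$ times and take pointwise medians. Let $L_H$ be the set of strings whose estimate exceeds $\eta$. Raise an alarm unless $1\le|L_H|\le k$.

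Suppose that $H$ is good. Then each sample is within statistical distance $|H|\delta$ of a sample from $\pi_H$ with uniform noise parameter $\mu$. A run uses $\mathrm{poly}(Q)$ samples, with an exponent independent of $C$. So for large $C$, each run succeeds with probability at least $0.8$, and the medians are accurate with the required probability. In this case $L_H\subseteq\mathrm{supp}(\pi_H)$ and $\Pr[V_H\notin L_H]\le2k\eta=\lambda$.

*Checking the list.* Let $u(X)$ be the element of $L_H$ nearest to $X_H$. For $u\in L_H$, define
$$\omega_u(y)=\Pr[F(X)=1,\ V_S=z,\ u(X)=u,\ V_H\oplus u=y],$$
$$\mathcal Y_u=\{u'\oplus u:\ u'\in L_H,\ |u'\oplus u|\le R\}.$$
Let $\mathcal D_u$ consist of the sets of size at most $s$ that are contained in a member of $\mathcal Y_u$. Let $\mathcal D_u^+$ consist of $\mathcal D_u$ and all sets $T+i$ of size at most $s$, with $T\in\mathcal D_u$ and $i\in H$. This family has size $\mathrm{poly}(Q)$.

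For each $T\in\mathcal D_u^+$, estimate $\omega_u[T]$ within $\lambda$ by Claim 4.1. By linear programming, find $\hat\omega_u\ge0$ on $\mathcal Y_u$, of total mass at most $1$, such that each $\hat\omega_u[T]$ is within $3\lambda$ of its estimate. Raise an alarm if some program is infeasible. Otherwise, shift each $\hat\omega_u$ by $u$ and return the sum.

*Proof of (i).* Suppose that $V_H=u'\in L_H$, with $|u'\oplus u|>R$. By Hoeffding's inequality, $X_H$ is at least as close to $u$ as to $u'$ with probability at most $e^{-\mu^2R/2}=\lambda$. Hence $\omega_u$ has mass at most $2\lambda$ outside $\mathcal Y_u$, and its restriction to $\mathcal Y_u$ is feasible.

*Proof of (ii).* Here we assume nothing about $L_H$ except its size. Let $T\subseteq G$ with $|T|\le s$. If $T\in\mathcal D_u$, then its estimate is accurate, and so $|\omega_u[T]-\hat\omega_u[T]|\le4\lambda$.

Otherwise, take a minimal $T_0\subseteq T$ outside $\mathcal D_u$. It is good and belongs to $\mathcal D_u^+$, and $\hat\omega_u[T_0]=0$. Therefore $\hat\omega_u[T]=0$ and $0\le\omega_u[T]\le\omega_u[T_0]\le4\lambda$.

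Thus Claim 4.2 applies to the marginals of $\omega_u$ and $\hat\omega_u$ on $G$. Summing over $u$ gives error at most $24k^4\,2^{-q}\le Q^{-18}$. □

### 4.2 Expanding the population along shallow trees

We now reduce the whole problem to Lemma 4.3. The recursion resembles the frequent pattern trees of [HPY00]. Its useful feature is that a term which branches on a bad coordinate disappears from the marginal on the good coordinates.

Let $\tau_d=K^{-2d}$, so that $\tau_\ell=Q^{-18}$. Apply Lemma 2.3 with $a=2\ell+1$, and write $\mathrm{Dec}=\mathrm{Dec}_{[n]}$. For $c\in L$, put $Y=V\oplus c$ and
$$p(S)=\Pr[\mathrm{Dec}(X)=c,\ S\subseteq Y],\qquad p^*(S)=\Pr[\mathrm{Dec}(X)=c,\ S\subseteq Y,\ |Y|\le K].$$
Then $0\le p(S)-p^*(S)\le\tau_\ell/4$.

For a measure whose atoms avoid $i$, let $\Delta_i$ be the linear map that sends the point mass $\mathbf 1_y$ to $\mathbf 1_{y+i}-\mathbf 1_y$. Let $\Delta_S=\prod_{i\in S}\Delta_i$. It increases $\ell_1$ norms by a factor of at most $2^{|S|}$.

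**Algorithm: Expand**

Maintain a set $D$ of deleted coordinates, initially empty. For each $c\in L$, grow a tree from the root $(\emptyset,[n]\setminus D)$. Process a node $(S,U)$ of depth $d=|S|$ as follows.

1. For each $i\in U$, estimate $p(S+i)$ within $\tau_\ell/4$ by Claim 4.1.
2. The *head* $H$ consists of the coordinates whose estimate exceeds $\tau_{d+1}$. The *tail* $i_1,\dots,i_m$ consists of those whose estimate lies in $(\tau_\ell,\tau_{d+1}]$.
3. If $|H|>5K^3$ or $m>2kK$, add $S$ to $D$ and restart all the trees.
4. Use Lemma 4.3 to estimate the measure $y\mapsto\Pr[\mathrm{Dec}(X)=c,\ S\subseteq Y,\ Y\cap H=y]$. Call the result $\hat\omega$. If there is an alarm, add $S\cup H$ to $D$ and restart all the trees.
5. Create the children $(S+i_l,U_l)$ for $1\le l\le m$, where $U_l=H\cup\{i_1,\dots,i_{l-1}\}$.

Once all trees are complete, sum $\Delta_S\hat\omega$ over the nodes of each tree, and shift this sum by its center $c$. Output the total $f$, a measure on $\{0,1\}^{[n]\setminus D}$.

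Tails at depth $\ell-1$ are empty, so the trees have depth less than $\ell$, and they have $\mathrm{poly}(Q)$ nodes. Hence $f$ has at most $N$ atoms and $\|f\|_1\le N$, where $N=Q^{O(1)}$ has an exponent depending only on $t$. We may take $N\ge2Q^4$.

We abort if there are more than $j$ restarts. In the analysis, we assume that Lemma 2.3 and all calls to Lemma 4.3 succeed.

**Claim 4.4.** *There are at most $j$ restarts, and $|D|\le6K^4$.*

*Proof.* Each restart deletes at most $6K^3$ coordinates. It suffices to show that a new bad coordinate is among them. For step 4, this is Lemma 4.3(i). For step 3, we show that a good $S$ never causes a restart.

Let $S$ be good. Every good $i$ in the head or tail has $p^*(S+i)>0$. So it lies in $v\oplus c$ for some $v\in\mathrm{supp}(\pi)$ with $|v\oplus c|\le K$. There are at most $kK$ such coordinates, and hence $m\le kK+j\le2kK$.

Next, $p(S)\le2\tau_d$. This is trivial at the root, and elsewhere follows from the definition of the parent's tail. Therefore
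$$\sum_{i\in U}p^*(S+i)\le Kp^*(S)\le2K\tau_d.$$
Each good $i\in H$ has $p^*(S+i)\ge\tau_{d+1}/2$. So $|H|\le4K^3+j\le5K^3$. □

**Claim 4.5.** *Let $G=[n]\setminus(D\cup J_1)$. Then $\|f_G-\pi_G\|_1\le Q^{-5}$.*

*Proof.* Fix $c$, and call a node good if its set $S$ is good. If $S$ contains a bad coordinate $i$, then $\Delta_S\hat\omega$ has zero marginal on $G$, since its terms cancel in pairs that differ only at $i$. So only good nodes contribute to $f_G$.

For good $S$, define
$$\nu_{S,U}(y)=\Pr[\mathrm{Dec}(X)=c,\ S\subseteq Y,\ Y\cap U\cap G=y].$$
Consider a good node, and add its tail coordinates to $H$ one at a time. Adding a bad $i_l$ does not change the measure. Adding a good $i_l$ moves the outcomes with $i_l\in Y$ from $y$ to $y+i_l$. Thus
$$\nu_{S,U}=\nu_{S,H}+\sum_{l:\ i_l\text{ good}}\Delta_{i_l}\nu_{S+i_l,U_l}+\mathrm{err},\tag{2}$$
where $\mathrm{err}$ accounts for the good coordinates of $U$ that are in neither the head nor the tail.

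Each such coordinate $i$ has $p(S+i)\le5\tau_\ell/4$. So each of the at most $k$ values of $Y$ that contain $S$ and such a coordinate contributes probability at most $5\tau_\ell/4$. It follows that $\|\mathrm{err}\|_1\le3k\tau_\ell$.

Unrolling (2) expresses the measure at the root as the sum of $\Delta_S(\nu_{S,H}+\mathrm{err})$ over the good nodes. By Lemma 4.3(ii), a good node of depth $d$ therefore contributes error at most $2^d\cdot4k\tau_\ell$.

A good node other than the root has $p^*(S)>0$. So its branching sequence lies in one of at most $k$ sets of size at most $K$. Hence each tree has at most $kK^d$ good nodes of depth $d$.

The measures at the roots, shifted by their centers, sum to $\pi_G$. The total error is at most
$$k\sum_{d<\ell}kK^d\cdot2^d\cdot4k\tau_\ell\le4\cdot2^\ell k^3Q^{-9}\le Q^{-5}.\qquad\square$$

### 4.3 Rounding to a distribution on $k$ strings

The measure $f$ may have negative values and too many atoms. Deleting $J_1$ would essentially repair both defects, but we cannot find $J_1$. We find a larger set that does the same job, using a fingerprint argument in the style of Kleitman and Winston [KW82].

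Choose a constant integer $r$ with $N^2\le K^r$. Then choose $\gamma'$ so small that $(j+1)^r\le K$ for large $Q$.

**Claim 4.6.** *Let $\mathcal T$ be a family of at most $K^r$ sets, each of size at most $j$. In polynomial time, one can assign to each $T\in\mathcal T$ a container $H(T)\supseteq T$ of size at most $K^2$, such that the members of $\mathcal T$ contained in $J_1$ have at most $K$ distinct containers.*

*Proof.* Let $k_S$ count the members of $\mathcal T$ containing $S$, and let $H_S=\{i:k_{S+i}>k_S/K\}$. Since $\sum_ik_{S+i}\le jk_S$, we have $|H_S|\le jK\le K^2$.

Given $T$, start with $S=\emptyset$. While $T\not\subseteq H_S$, add an element of $T\setminus H_S$ to $S$. Each addition divides $k_S$ by at least $K$, and $k_S\ge1$ throughout. So the process ends with $S\subseteq T$ and $|S|\le r$. Set $H(T)=H_S$. Finally, $J_1$ has at most $(j+1)^r\le K$ subsets of size at most $r$. □

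To *delete* a set of coordinates from a measure is to take the marginal on the remaining ones. In a *round*, we apply Claim 4.6 to all differences $x\oplus x'$ of size at most $j$ between current atoms. We then delete the container that most reduces a specified objective. A *fiber* is a class of atoms that agree on all remaining good coordinates. Differences within a fiber are subsets of $J_1$.

**Lemma 4.7.** *Given $f$ as in Claim 4.5, one can delete $O(K^3\log Q)$ further coordinates and find a distribution of support size at most $k$ on the remaining ones, in polynomial time. With probability at least $0.99$, its marginal on the remaining good coordinates is within $\ell_1$ distance $\varepsilon$ of that of $\pi$.*

*Proof.* Deletions preserve the bound of Claim 4.5 on the remaining good coordinates. We proceed in three stages.

*Removing negative mass.* The objective is the total negative mass $Z$. In each fiber, fractionally match as much negative mass as possible to positive mass. The unmatched negative mass is that of the marginal on the good coordinates, which is at most $Q^{-5}$. So the matching has weight at least $Z-Q^{-5}$.

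By Claim 4.6, some container includes the differences of at least a $1/K$ fraction of this weight. Deleting it merges those pairs, and reduces $Z$ by at least their weight. Thus each round multiplies $Z-Q^{-5}$ by at most $1-1/K$. After $O(K\log Q)$ rounds we have $Z\le2Q^{-5}$.

*Resampling.* Discard the negative part and normalize. On the remaining good coordinates, the result is within $\ell_1$ distance $6Q^{-5}$ of the marginal of $\pi$. Replace it by the empirical distribution of $\lceil Q^4\rceil$ samples from it.

On the good coordinates, these samples can be coupled with independent samples from $\pi$, with failure probability $O(1/Q)$. The empirical distribution of the latter has expected $\ell_1$ error at most $\sqrt{k/Q^4}\le\varepsilon Q^{-1/2}$. So with probability at least $0.99$, the new distribution has at most $k$ fibers, and has error at most $\varepsilon$ on the good coordinates. Further deletions preserve both properties.

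*Reducing the support.* The objective is now the number of atoms. Suppose that it is $k+Z$, with $Z>0$. For the analysis, choose one representative in each fiber. At least $Z$ atoms are not representatives. Some container includes the differences between at least $Z/K$ of them and their representatives. Deleting it reduces the number of atoms by at least $Z/K$. After $O(K\log Q)$ rounds, at most $k$ atoms remain.

Each round deletes at most $K^2$ coordinates, which gives the stated bound. □

*Proof of Theorem 1.3.* Run Expand, apply Lemma 4.7, and fill the deleted coordinates with zeros. Let $J$ consist of $J_1$ and all deleted coordinates. Then
$$|J|\le K+6K^4+O(K^3\log Q)\le K^5\le Q^\gamma.$$
The failure probabilities sum to less than $0.05$. □

### 4.4 The full algorithm

Let $C,\gamma'$ be the constants of Theorem 1.3, and let $Q=k/\varepsilon$.

**Algorithm: Recover-Population**

1. Compute $\hat\mu$ by Theorem 1.2, with accuracy $Q^{-C}$ and with $\gamma'/(2C+2)$ in place of $\gamma$.
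2. Compute $\hat\pi$ from $\hat\mu$ by Theorem 1.3.
3. Output $\hat\pi,\hat\mu$.

*Proof of Theorem 1.1.* Since $kQ^C\le Q^{C+1}$, the first step errs on $O(Q^{\gamma'/2})\le Q^{\gamma'}$ coordinates. So the hypothesis of Theorem 1.3 holds. Its set $J$ contains these coordinates, and outside $J$ we have $|\hat\mu_i-\mu_i|\le Q^{-C}\le\varepsilon$. Both steps run in polynomial time, and both succeed with probability at least $0.9$. □

## 5 A lower bound on the exceptional set

A statistical query algorithm [Kea98] accesses the noisy distribution by submitting functions $\phi:\{0,1\}^n\to[-1,1]$. It receives $\mathbb E[\phi(X)]$ up to an adversarial error of at most $\tau$, the tolerance.

We hide a $t$-wise independent code among coordinates that are pure noise. Hidden parities give related lower bounds for mixtures of product distributions [FOS08, CM19], and codes of large dual distance are used for clustering lower bounds in [CV26].

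Fix a power of two $p$ with $0<p\le(1-\mu)/2$.

**Theorem 5.1.** *Let $t\ge1$ be an integer and $m\ge1/p$ a power of two. Let $k=m^t$, $n\ge m^4/p^2$ and $\varepsilon<p/2$. Suppose that an algorithm makes $M$ statistical queries of tolerance $\tau$ and, with probability at least $2/3$, achieves either one of the two conclusions of Theorem 1.1 with $|J|\le m/3$. Then $M/\tau\ge n^{t/4}/2$.*

*Proof.* We may fix which conclusion is sought: if the algorithm outputs both estimates, we examine both in the last step below.

Choose a uniform set $I\subseteq[n]$ of size $m$, and identify it with the field $\mathbb F_m$. Fix $Z\subseteq\mathbb F_m$ of size $pm$. To sample $V$, choose a uniform polynomial $P$ of degree less than $t$, set $V_i=\mathbf 1[P(i)\in Z]$ on $I$, and set $V_i=0$ elsewhere. The support has size at most $k$. Let $\mu_i=1$ on $I$, and $\mu_i=1-2p$ elsewhere. Call the noisy distribution $\sigma_I$.

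Let $\sigma_0$ be the product distribution with all means $p$. Its orthonormal basis is
$$\psi_S(x)=\prod_{i\in S}\frac{x_i-p}{\sqrt{p(1-p)}},\qquad\text{with }|\psi_S|\le p^{-|S|/2}.$$
For $S\ne\emptyset$, we have $\mathbb E_{\sigma_I}\psi_S=0$ unless $S\subseteq I$ and $|S|>t$. For a fixed query $\phi$, the Cauchy–Schwarz inequality gives $\sum_{|S|=s}|\hat\phi(S)|\le n^{s/2}$. Also, $\Pr[S\subseteq I]\le(m/n)^{|S|}$. Hence
$$\mathbb E_I\big|\mathbb E_{\sigma_I}\phi-\mathbb E_{\sigma_0}\phi\big|\le\sum_{s>t}\Big(\frac{m}{\sqrt{pn}}\Big)^s\le\sum_{s>t}n^{-s/4}\le n^{-t/4}.$$

Fix the algorithm's randomness, and answer its queries according to $\sigma_0$. These answers are all valid for $\sigma_I$, except with probability at most $Mn^{-t/4}/\tau$. They lead to an output that is independent of $I$.

From this output, form the sets $\{i:\hat\mu_i>1-p\}$ and $\{i:\Pr_{x\sim\hat\pi}[x_i=1]>p/2\}$. If the algorithm succeeds, one of them differs from $I$ in at most $m/3$ elements. Such a set has size at most $4m/3$, and contains at least $2m/3$ elements of $I$. For a fixed set, this has probability at most $2m/n\le1/16$, by Markov's inequality. Therefore $2/3\le Mn^{-t/4}/\tau+1/8$. □

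Take $t=\lfloor1/(2\gamma)\rfloor$, where $\gamma\le1/2$. For fixed $\varepsilon$ and large $k$, we have $m/3\ge k^{2\gamma}/3$, which exceeds any bound of the form $O(k^\gamma)$. So the factor $n^{\Omega(1/\gamma)}$ in Theorem 1.2 is necessary for statistical query algorithms. Taking $n=k$ and $t$ an arbitrarily large constant rules out $|J|=k^{o(1)}$ whenever $M$ and $1/\tau$ are polynomial.

## A Technical claims

**Claim A.1.** *Let $L$ be a list containing a string within distance $r$ of $v$, and let $r'\ge5r/\mu$. Let $W$ be either $[n]$ or a uniformly random subset of $[n]$. Given $V=v$, the probability over $W$ and $X$ that $|v\oplus\mathrm{Dec}_W(X)|>r'$ is at most $|L|e^{-\mu^2r'/40}$.*

*Proof.* Let $c_0\in L$ be within distance $r$ of $v$, and let $c\in L$ be farther than $r'$ from $v$. The set $D=c\oplus c_0$ has size at least $r'-r\ge\max(4r'/5,\,4r/\mu)$.

For $i\in D$, let $\xi_i=0$ if $i\notin W$. Otherwise, let $\xi_i=1$ if $X$ agrees with $c_0$ at $i$, and $\xi_i=-1$ if not. These variables are independent, and
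$$\mathbb E\sum_{i\in D}\xi_i\ge\tfrac12\big(\mu(|D|-r)-r\big)\ge\mu|D|/4.$$
The decoder can choose $c$ only if $\sum_i\xi_i\le0$. By Hoeffding's inequality, this has probability at most $e^{-\mu^2|D|/32}\le e^{-\mu^2r'/40}$. Sum over $c$. □

*Proof of Lemma 2.3.* Encode bits as signs. Apply Theorem 2.2 with $\alpha=K^{-6a}$ and $\beta=1/(24a)$, repeat $O(\log K)$ times, and round all the vectors coordinatewise to strings. This gives a list $L_0$ of size $\mathrm{poly}(K)$.

Each wrong sign costs at least $\mu^2$ in squared Euclidean distance. So with probability $1-O(1/K)$, every $v$ with $\pi(v)\ge\alpha$ is within Hamming distance $O(\sqrt K)\le\mu^2K/75$ of $L_0$. Put $\rho=\mu K/15$. By Claim A.1, decoding a sample with $L_0$ gives a string within distance $\rho$ of its source, except with probability
$$k\alpha+|L_0|e^{-\Omega(K)}\le2K^{-5a}.$$

Decode $\lceil K^{4a}\rceil$ fresh samples. With probability $1-O(1/K)$, all of them are decoded within distance $\rho$ of their sources. The strings that are the source of no sample have expected total weight at most $kK^{-4a}\le K^{-3a}$. So with probability $1-O(1/K)$, this weight is at most $K^{-2a}$.

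Let $L$ be a maximal subset of the decoded strings with pairwise distances greater than $2\rho$. Its members have distinct sources, so $|L|\le k$. Every sampled source is within distance $3\rho=\mu K/5$ of $L$.

Finally, choose $A$ uniformly, and let $B$ be its complement. Apply Claim A.1 with $r'=K$. For each $W\in\{A,B,[n]\}$, the error probability in the lemma has expectation at most $K^{-2a}+ke^{-\mu^2K/40}\le2K^{-2a}$. Markov's inequality completes the proof. □

The following polynomial is a standard construction [KLS96, BCWZ99].

**Claim A.2.** *Let $\Lambda,q\ge1$ be integers, and let $\Lambda'=1+\lceil2\sqrt\Lambda\log(16e\Lambda)\rceil$. There is a polynomial $p$ of degree at most $\Lambda'q$ such that $p(0)=1$ and $|p(x)|\le2^{-q}$ for $x=1,\dots,4\Lambda q$.*

*Proof.* Let $N=4\Lambda q$ and $d=(\Lambda'-1)q$, and let $T_d$ be the Chebyshev polynomial of degree $d$. Set
$$p(x)=\prod_{l=1}^q\Big(1-\frac xl\Big)\cdot\frac{T_d\big((N-x)/(N-q)\big)}{T_d\big(N/(N-q)\big)}.$$
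Then $p(0)=1$, and $p$ vanishes at $1,\dots,q$. For integers $q<x\le N$, the product has absolute value $\binom{x-1}{q}\le(4e\Lambda)^q$, and the numerator has absolute value at most $1$.

Using $T_d(1+u)\ge\frac12(1+\sqrt{2u})^d$, the denominator is at least
$$\tfrac12\Big(1+\frac1{2\sqrt\Lambda}\Big)^d\ge\tfrac12\,2^{d/(2\sqrt\Lambda)}\ge\tfrac12(16e\Lambda)^q.$$
So $|p(x)|\le2\cdot4^{-q}\le2^{-q}$. □

*Proof of Claim 4.2.* Take $\Lambda'$ as in Claim A.2. Choose $\Lambda$ so large that $\Lambda'\le\Lambda$ and $(2e\Lambda)^{\Lambda'}e^{-\mu^2\Lambda/2}\le1/2$. Then
$$(2e\Lambda)^s\lambda\le2^{-q}.\tag{3}$$
Let $\mathcal D$ be the family of sets of size at most $s$ that are contained in an atom of $\hat\omega$. We have $|\mathcal D|\le k(eR/s)^s\le k(e\Lambda)^s$.

If an atom of $\omega$ contains a set $T\notin\mathcal D$ with $|T|\le s$, then its weight is at most $\omega[T]\le4\lambda$. Remove all such atoms, and call the result $\omega'$. The removed mass is at most $4k\lambda$.

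Every atom $y$ of $\omega'$ has size at most $2R$. Otherwise, a random subset of $y$ of size $s$ would lie in an atom of $\hat\omega$ with probability less than $k2^{-s}\le1$, and $y$ would have been removed.

Let $f=\omega'-\hat\omega$. It has at most $2k$ atoms, all of size at most $2R$, and $\|f\|_1\le2$. For $|T|\le s$, we have $|f[T]|\le8k\lambda$ if $T\in\mathcal D$, and $f[T]=0$ otherwise.

Fix an atom $x$ of $f$, and let $P(y)=p(|x\oplus y|)$, with $p$ from Claim A.2. Since $P$ has degree at most $s$, we can write
$$P(y)=\sum_{T\subseteq y,\ |T|\le s}c_T,\qquad c_T=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}P(T').$$
Here $|x\oplus T'|\le2R+s\le4R$, so $|c_T|\le2^s$. By (3),
$$\Big|\sum_yf(y)P(y)\Big|=\Big|\sum_{T\in\mathcal D}c_Tf[T]\Big|\le k(2e\Lambda)^s\cdot8k\lambda\le8k^2\,2^{-q}.$$
All other atoms of $f$ are within distance $4R$ of $x$, so the sum on the left is within $2\cdot2^{-q}$ of $f(x)$. Hence $|f(x)|\le10k^2\,2^{-q}$. Summing over the atoms of $f$ and restoring the removed mass gives
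$$\|\omega-\hat\omega\|_1\le20k^3\,2^{-q}+4k\lambda\le24k^3\,2^{-q}.\qquad\square$$
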